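# Projecting with the Score: A Short Proof through Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on a compact manifold, the Gaussian denoiser and its Jacobian approximate the closest-point projection and its Jacobian, uniformly on tubes of radius below the reach. This is the main theorem of Kharitenko et al. (2025), who derive it from a second-order Laplace expansion. We give a one-page proof that uses no charts, Gaussian integrals or curvature computations. It combines the divergence theorem with an exact identity for the projection. For a $C^3$ manifold and a positive $C^1$ density it gives errors $O(\sigma^2)$ and $O(\sigma)$, in place of the original $O(\sigma|\log\sigma|^3)$. Positivity of the density is used in the original proof but omitted from the original statement. We show that the conclusion fails whenever the density has a zero, so our proof covers every case in which the theorem is true.

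## 1 Introduction

Algorithms for the Riemannian optimization problem

$$\min_{x\in\mathcal M} f(x) \tag{1}$$

over a submanifold $\mathcal M\subseteq\mathbb R^d$ need a way to return to $\mathcal M$ and a way to find tangent directions. The closest-point projection $\pi$ and its Jacobian $\pi'$ supply both. If $\mathcal M$ is known only as the support of a data distribution $\mu$, neither map is available. One can, however, learn the *denoiser*

$$\pi_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x),\qquad p_\sigma=\mathcal N(0,\sigma^2I)*\mu .$$

Kharitenko et al. (2025) solve (1) with $\pi_\sigma$ in place of $\pi$. Their guarantees rest on their Theorem 1, which concerns a compact $C^3$ manifold and a fully supported $C^3$ density on it. It asserts that, for each $\tau$ below the reach of $\mathcal M$, there are $K,\bar\sigma>0$ with

$$\|\pi_\sigma(x)-\pi(x)\|\le K\sigma|\log\sigma|^3,\qquad \|\pi_\sigma'(x)-\pi'(x)\|\le K\sigma|\log\sigma|^3 \tag{2}$$

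whenever $\operatorname{dist}(x,\mathcal M)<\tau$ and $0<\sigma<\bar\sigma$.

The quantities $\pi_\sigma$ and $\sigma^2\pi_\sigma'$ are the mean and covariance of a posterior distribution on $\mathcal M$. The usual route to (2) approximates this posterior by a Gaussian in local coordinates. Here we read off the two moments from identities that the posterior satisfies exactly.

### 1.1 Our contributions

- **A short proof.** We obtain (2) from one integration by parts formula and one first-order Taylor expansion of $\pi$. The argument also removes the logarithms and needs one derivative of the density instead of three (Theorem 1). The whole proof is Appendix B.
- **The exact range of validity.** For a $C^1$ density, (2) holds if and only if the density has no zero (Corollary 4). Only the "if" direction is needed to recover the original result.

### 1.2 Related Work

**Small-noise expansions of the score.** The closest work is Kharitenko et al. (2025), and Appendix A compares the proofs. Liu et al. (2025) expand the score near $\mathcal M$, which gives a pointwise error $O(\sigma^2)$ for the denoiser. Porteous et al. (2026, Appendix C.2.1) apply Laplace's method to the denoiser and its Jacobian for smooth data. Liu et al. (2026, Appendix B.3) obtain errors $O(\sigma^2)$ for both, in a smoother setting where $\pi$ is $C^3$. Brosse and Dalalyan (2026) expand the score and its Jacobian in charts at distance $O(\sigma)$ from the support, allowing boundaries and corners. Zhang et al. (2026) treat the denoiser alone on $C^2$ manifolds. Rates without logarithms are thus already known in related settings, and our main contribution is the proof.

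**Integration by parts.** Lemma 5 below is the identity of Stein (1981) in its standard form on a compact manifold; see Barp et al. (2022). Fischer et al. (2022) use Stein's method for normal approximation of posteriors. Butler and Levit (2007) study the same observation model as we do, and integrate by parts on the manifold to expand the Bayes risk. Approximating the displacement from a minimizer by a linear image of the gradient is familiar from M-estimation (van der Vaart, 1998, Chapter 5). To our knowledge, these ideas have not previously been combined with identity (7) below to prove (2).

## 2 Preliminaries

### 2.1 Manifolds and the closest-point projection

Throughout, $\mathcal M\subseteq\mathbb R^d$ is a compact embedded $C^3$ submanifold of dimension $k$ without boundary, and $\mathcal T(\tau)=\{x:\operatorname{dist}(x,\mathcal M)<\tau\}$. The *reach* $\tau_{\mathcal M}>0$ is the largest radius for which each $x\in\mathcal T(\tau_{\mathcal M})$ has a unique closest point $\pi(x)\in\mathcal M$. We write $P_y$ for the orthogonal projector onto the tangent space at $y$, and $\mathrm N_y\mathcal M$ for the normal space. The map $y\mapsto P_y$ is $C^2$, hence Lipschitz on $\mathcal M$. Vectors carry the Euclidean norm and matrices the operator norm.

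We use three classical facts, none of which involves $\mu$ or $\sigma$.

- **(F1)** If $y\in\mathcal M$, $n\in\mathrm N_y\mathcal M$ and $\|n\|<\tau_{\mathcal M}$, then $\pi(y+n)=y$. Also $x-\pi(x)\in\mathrm N_{\pi(x)}\mathcal M$ for $x\in\mathcal T(\tau_{\mathcal M})$ (Federer, 1959, Theorem 4.8).
- **(F2)** The map $\pi$ is $C^2$ on $\mathcal T(\tau_{\mathcal M})$ (Dudek and Holly, 1994; Leobacher and Steinicke, 2021).
- **(F3)** Every $C^1$ tangent vector field $W$ satisfies $\int_{\mathcal M}\operatorname{div}W\,d\mathrm{Vol}=0$, whether or not $\mathcal M$ is orientable (Simon, 1983, §7).

Here $\operatorname{div}$, $\operatorname{grad}$ and $\mathrm{Vol}$ are those of $\mathcal M$. By (F1), $\pi$ is constant in normal directions, so

$$\pi'(x)=\pi'(x)P_{\pi(x)},\qquad x\in\mathcal T(\tau_{\mathcal M}). \tag{3}$$

Since $\pi$ fixes $\mathcal M$ pointwise, this gives $\pi'(x)=P_x$ for $x\in\mathcal M$.

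### 2.2 The score function and the posterior

Let $\mu=\rho\,\mathrm{Vol}$ be a probability measure on $\mathcal M$. Given a noisy observation $x$, the clean point has the posterior law

$$\nu_{x,\sigma}(dy)=\frac{w(y)\,\mu(dy)}{\int w\,d\mu},\qquad w(y)=e^{-\|y-x\|^2/2\sigma^2}. \tag{4}$$

Differentiating $\log\int w\,d\mu$ once and twice in $x$ gives Tweedie's formulas (Efron, 2011):

$$\pi_\sigma(x)=\mathbb E\nu_{x,\sigma},\qquad \pi_\sigma'(x)=\sigma^{-2}\operatorname{Cov}(\nu_{x,\sigma}). \tag{5}$$

## 3 Score as projection through integration by parts

**Theorem 1 (Main).** *Let $\mathcal M\subseteq\mathbb R^d$ be a compact embedded $C^3$ submanifold without boundary, and let $\mu=\rho\,\mathrm{Vol}$ be a probability measure with $\rho\in C^1(\mathcal M)$ and $\rho>0$. For every $\tau\in(0,\tau_{\mathcal M})$ there is $K=K(\tau,\mathcal M,\mu)$ such that*

$$\|\mathbb E\nu_{x,\sigma}-\pi(x)\|\le K\sigma^2,\qquad \Big\|\frac1{\sigma^2}\operatorname{Cov}(\nu_{x,\sigma})-\pi'(x)\Big\|\le K\sigma \tag{6}$$

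*for all $x\in\mathcal T(\tau)$ and $\sigma\in(0,1]$. In particular, (2) holds with $\bar\sigma=1/e$.*

The proof, given in Appendix B, studies the *tangential residual* $g(y)=P_y(y-x)$. This field is the Riemannian gradient of $\frac12\|y-x\|^2$, so integration by parts gives its posterior moments. It also determines $y$, through the identity

$$y=\pi\big(x+g(y)\big)\qquad\text{for }y\in\mathcal M\text{ with }\|y-x\|<\tau_{\mathcal M}. \tag{7}$$

Thus $y-\pi(x)$ equals $\pi'(x)g(y)$ up to a quadratic error, and the moments of $g$ yield those of $y$.

The hypothesis $\rho>0$ needs a comment. The statement in Kharitenko et al. (2025) asks only that $\operatorname{supp}\mu=\mathcal M$, and the last step of their proof infers a positive lower bound on $\rho$ from this. A fully supported density can nevertheless vanish, and then the statement fails.

**Example 2.** On the unit circle $y=(\cos\theta,\sin\theta)$, take $\rho\propto1-\cos\theta$ and $x=(1,0)$. The posterior density is proportional to $(1-\cos\theta)e^{-(1-\cos\theta)/\sigma^2}$. On the period centered at $0$ we have $\theta^2/5\le1-\cos\theta\le\theta^2/2$. The substitution $\theta=\sigma t$ and dominated convergence therefore give

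$$\sigma^{-2}\operatorname{Var}(\sin\theta)\longrightarrow\frac{\int t^4e^{-t^2/2}\,dt}{\int t^2e^{-t^2/2}\,dt}=3 .$$

The corresponding entry of $\pi'(x)$ is $1$.

Appendix C shows that any zero of the density causes a failure.

**Proposition 3.** *Let $\rho\in C^1(\mathcal M)$ be a probability density. If (2) holds for some $K$, all $x\in\mathcal M$ and all sufficiently small $\sigma$, then $\rho>0$ everywhere.*

Combining this with Theorem 1 gives the following.

**Corollary 4.** *Let $\rho$ be a $C^1$ probability density on $\mathcal M$, for instance a $C^3$ one, and let $\tau\in(0,\tau_{\mathcal M})$. There exist $K,\bar\sigma>0$ for which (2) holds on $\mathcal T(\tau)$ if and only if $\rho$ has no zero.*

## 4 Conclusion and Future Work

The uniform approximation of $\pi$ and $\pi'$ by the denoiser and its Jacobian follows from the divergence theorem and identity (7). It holds exactly when the $C^1$ density is positive. It would be interesting to adapt the argument to manifolds with boundary, where (F3) acquires a boundary term.

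## References

- A. Barp, C. J. Oates, E. Porcu and M. Girolami. A Riemann–Stein kernel method. *Bernoulli* 28(4), 2022.
- N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.
- L. T. Butler and B. Levit. A Bayesian approach to the estimation of maps between Riemannian manifolds. arXiv:0705.2540, 2007.
- E. Dudek and K. Holly. Nonlinear orthogonal projection. *Ann. Polon. Math.* 59, 1994.
- B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 2011.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
- A. Fischer, R. E. Gaunt, G. Reinert and Y. Swan. Normal approximation for the posterior in exponential families. arXiv:2209.08806, 2022.
- A. Kharitenko, Z. Shen, R. De Santi, N. He and F. Dörfler. Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357, 2025.
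- G. Leobacher and A. Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. *Ann. Global Anal. Geom.* 60, 2021.
- X. Liu, W. Chen, R. Wu, S. Yuan, C. Li, T. Li, M. Yao and G. Ren. RetraQ: Manifold-constrained critic guidance for flow policies in RL. arXiv:2611.32148, 2026.
- Z. Liu, W. Zhang and T. Li. Improving the Euclidean diffusion generation of manifold data by mitigating score function singularity. arXiv:2505.09922, 2025.
- W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai and M. G. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.
- L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.
- C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
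- R. Zhang, J. Zhang, G. Zardini, S. Amin and A. Ozdaglar. Denoising as projection: Constrained optimization with gradient-guided diffusion. arXiv:2608.29507, 2026.

## A Comparison with proofs by Laplace's method

A proof of (2) by Laplace's method, whether the original one or a streamlined version, has the following steps. Our argument needs none of them.

- **Uniform charts.** One chooses a chart at each $\pi(x)$ and bounds its derivatives and volume element uniformly. We integrate over all of $\mathcal M$ at once.
- **Quadratic growth.** One bounds the exponent below by a quadratic, uniformly in $x$, to confine the posterior to scale $\sigma$. For us this scale comes from (8) and the Cauchy–Schwarz inequality.
- **Expansion and division.** One expands the exponent and amplitude, evaluates Gaussian moments, and divides by the expansion of the normalizing constant. Identity (8) is exact and already normalized.
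- **Identification of the limit.** One shows that the inverse Hessian of the exponent equals $\pi'(x)$, usually through the Weingarten map. We obtain $\pi'(x)$ directly from (7) and never compute it.

Both approaches use the regularity of $\pi$ and a crude bound on the posterior mass far from $\pi(x)$.

## B Proof of Theorem 1

Fix $x\in\mathcal T(\tau)$ and $\sigma\in(0,1]$. Put $p=\pi(x)$ and $A=\pi'(x)$, and define on $\mathcal M$

$$u(y)=y-p,\qquad g(y)=P_y(y-x),\qquad R=u-Ag .$$

The symbol $\mathbb E$ denotes integration in $y$ against $\nu_{x,\sigma}$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $\tau$, $\mathcal M$ and $\mu$. By compactness, $A$, $u$, $g$, $R$ and the derivative of $g$ along $\mathcal M$ are all $O(1)$.

### B.1 Integration by parts

For a tangent field $V$, set $\operatorname{div}_\mu V=\operatorname{div}V+\langle\operatorname{grad}\log\rho,V\rangle$. Note that $\operatorname{grad}\log\rho$ is bounded, because $\rho$ is positive and $C^1$.

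**Lemma 5.** *For every $C^1$ function $\varphi$ and $C^1$ tangent field $V$ on $\mathcal M$,*

$$\mathbb E\big[\varphi\,\langle g,V\rangle\big]=\sigma^2\,\mathbb E\big[\langle\operatorname{grad}\varphi,V\rangle+\varphi\operatorname{div}_\mu V\big]. \tag{8}$$

*Moreover, $\mathbb E\|g\|^4=O(\sigma^4)$.*

*Proof.* The weight in (4) satisfies $\operatorname{grad}w=-\sigma^{-2}wg$. By the product rule,

$$\operatorname{div}(w\rho\,\varphi V)=w\rho\,\big(-\sigma^{-2}\varphi\langle g,V\rangle+\langle\operatorname{grad}\varphi,V\rangle+\varphi\operatorname{div}_\mu V\big).$$

The integral of the left side is zero by (F3), which gives (8).

Now take $\varphi=\|g\|^2$ and $V=g$. Since $\|\operatorname{grad}\varphi\|\le C\|g\|$ and $|\operatorname{div}_\mu g|\le C$, we get

$$\mathbb E\|g\|^4\le C\sigma^2\,\mathbb E\|g\|^2\le C\sigma^2\big(\mathbb E\|g\|^4\big)^{1/2},$$

and the second claim follows. ∎

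### B.2 Linearizing the projection

**Lemma 6.** $\mathbb E\|R\|^2=O(\sigma^4)$.

*Proof.* Choose $\delta>0$ such that $r:=\tau+2\delta<\tau_{\mathcal M}$.

Suppose that $y\in\mathcal M$ and $\|y-x\|\le r$. The normal vector $n=(I-P_y)(x-y)$ satisfies $\|n\|\le r$ and $x+g(y)=y+n$. Hence $\pi(x+g(y))=y$ by (F1), which is identity (7). Both $x$ and $x+g(y)$ lie in the closed ball of radius $r$ about $y$. The segment joining them therefore lies in the compact set $\{z:\operatorname{dist}(z,\mathcal M)\le r\}$, where $\pi''$ is bounded by (F2). Taylor's theorem gives

$$\|R(y)\|=\big\|\pi(x+g(y))-\pi(x)-\pi'(x)g(y)\big\|\le C\|g(y)\|^2 .$$

The remaining points have negligible mass. Cover $\mathcal M$ by finitely many balls of radius $\delta/2$ centered on $\mathcal M$, and let $m>0$ be the least of their $\mu$-masses. The ball $B_\delta(p)$ contains one of them, and all its points are within $r-\delta$ of $x$. By (4),

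$$\nu_{x,\sigma}\{\|y-x\|>r\}\le\frac{e^{-r^2/2\sigma^2}}{m\,e^{-(r-\delta)^2/2\sigma^2}}\le\frac{e^{-\delta^2/\sigma^2}}{m}=O(\sigma^4).$$

Since $R$ is bounded, $\mathbb E\|R\|^2\le C\,\mathbb E\|g\|^4+O(\sigma^4)$. Lemma 5 completes the proof. ∎

### B.3 Proof of Theorem 1

Since $u=Ag+R$, Lemmas 5 and 6 give $\mathbb E\|u\|^2=O(\sigma^2)$.

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Put $V_i(y)=P_ye_i$ and $b_i=\operatorname{div}_\mu V_i$. The vector $b=(b_i)$ is bounded and independent of $x$ and $\sigma$. We have $\langle g,V_i\rangle=g_i$ and $\langle\operatorname{grad}u_j,V_i\rangle=(P_y)_{ij}$. Applying (8) with $V=V_i$, first for $\varphi=1$ and then for $\varphi=u_j$, yields

$$\mathbb Eg=\sigma^2\,\mathbb Eb=O(\sigma^2),\qquad \mathbb E[gu^\top]=\sigma^2\,\mathbb E[P_y+bu^\top]=\sigma^2P_p+O(\sigma^3).$$

The last step uses $\|P_y-P_p\|\le C\|u(y)\|$ and $\mathbb E\|u\|=O(\sigma)$.

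The first bound in (6) now follows from Lemma 6:

$$\mathbb E\nu_{x,\sigma}-\pi(x)=\mathbb Eu=A\,\mathbb Eg+\mathbb ER=O(\sigma^2).$$

For the second, the Cauchy–Schwarz inequality gives $\mathbb E[Ru^\top]=O(\sigma^3)$, so

$$\operatorname{Cov}(\nu_{x,\sigma})=A\,\mathbb E[gu^\top]+\mathbb E[Ru^\top]-(\mathbb Eu)(\mathbb Eu)^\top=\sigma^2AP_p+O(\sigma^3).$$

By (3), $AP_p=\pi'(x)$, which proves (6). Finally, (2) follows from (5) and (6), because $\sigma^2\le\sigma\le\sigma|\log\sigma|^3$ for $\sigma<1/e$. ∎

## C Proof of Proposition 3

This appendix is not used in the proof of Theorem 1. Define

$$L(x,\sigma)=\log\Big(\sigma^{-k}\int e^{-\|y-x\|^2/2\sigma^2}\,\mu(dy)\Big),\qquad \lambda(\sigma)=\min_{x\in\mathcal M}L(x,\sigma).$$

We show that (2) keeps $\lambda$ bounded as $\sigma\to0$, whereas a zero of $\rho$ sends it to $-\infty$.

For $x\in\mathcal M$, put $a=\mathbb E\nu_{x,\sigma}-x$ and $s=\mathbb E\|y-x\|^2=\operatorname{tr}\operatorname{Cov}(\nu_{x,\sigma})+\|a\|^2$. Differentiation under the integral gives

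$$\nabla_xL=\frac{a}{\sigma^2},\qquad \partial_\sigma L=\frac{s-k\sigma^2}{\sigma^3}.$$

The matrix $\pi'(x)=P_x$ has trace $k$. So (2) and (5) imply, uniformly in $x\in\mathcal M$ for small $\sigma$,

$$s-k\sigma^2=\|a\|^2+O(\sigma^3|\log\sigma|^3),\qquad s=O(\sigma^2|\log\sigma|^6). \tag{9}$$

We also have $\|(I-P_x)(y-x)\|\le C\|y-x\|^2$ for all $x,y\in\mathcal M$. For nearby points this is Taylor's theorem applied to $y-x=\pi(y)-\pi(x)$. For points at least a fixed distance apart it is immediate.

Now let $x$ minimize $L(\cdot,\sigma)$ on $\mathcal M$. Then $P_xa=0$, so

$$\|a\|=\big\|\mathbb E[(I-P_x)(y-x)]\big\|\le Cs .$$

By (9), $\|a\|^2=O(\sigma^4|\log\sigma|^{12})$, and hence $\partial_\sigma L(x,\sigma)=O(|\log\sigma|^3)$ at every minimizer.

The function $\lambda$ is locally Lipschitz on $(0,\infty)$, since $L$ is smooth and $\mathcal M$ is compact. Suppose that $\lambda$ is differentiable at $\sigma$, and let $x$ be a minimizer for this $\sigma$. The nonnegative function $L(x,\cdot)-\lambda$ vanishes at $\sigma$, so $\lambda'(\sigma)=\partial_\sigma L(x,\sigma)$. Thus $|\lambda'(\sigma)|\le C|\log\sigma|^3$ for almost every small $\sigma$. This bound is integrable at $0$, so $\lambda$ stays bounded as $\sigma\to0$.

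Finally, suppose that $\rho(x_0)=0$. Then $\rho(y)\le C\|y-x_0\|$. Splitting the integral between a bi-Lipschitz chart centered at $x_0$ and its complement gives, for some $c>0$,

$$e^{\lambda(\sigma)}\le e^{L(x_0,\sigma)}\le C\sigma^{-k}\int_{\mathbb R^k}\|z\|\,e^{-c\|z\|^2/\sigma^2}\,dz+\sigma^{-k}e^{-c/\sigma^2}=O(\sigma).$$

Hence $\lambda(\sigma)\to-\infty$, a contradiction. ∎
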